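# A Complexity Dichotomy for FOND Planning with Explicit Fairness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plan existence in fully observable non-deterministic (FOND) planning under explicit fairness assumptions $A/B$, a model known as FOND⁺. Rodriguez, Bonet, Sardiña, and Geffner placed this problem between EXP and NEXP. We show that its complexity is governed by one pattern of assumptions, which we call a *ladder*. For every non-empty class of assumption sets that is closed under renaming and under deleting assumptions and actions, there are two cases. If the ladders in the class have bounded length, plan existence is EXP-complete even when circuits describe exponentially many actions and assumptions, and it takes polynomial time on explicit state spaces. Otherwise, these two problems are NEXP-complete and NP-complete. The polynomial bound uses a polynomial-time algorithm for parity games from recent preprints, and becomes quasi-polynomial without it. The completeness results do not use that algorithm. The conjectured EXP-completeness of propositional FOND⁺ planning follows from a special case of our upper bound.

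## Introduction

In FOND planning, an agent must reach a goal with actions whose outcomes it observes but does not control. What counts as a solution depends on what is assumed about these outcomes. Strong planning assumes nothing, while strong-cyclic planning assumes that an action tried forever in a state shows all its outcomes (Cimatti et al. 2003).

Rodriguez et al. (2021, 2022) made such assumptions part of the input. In their FOND⁺ model, an assumption $A/B$ makes the actions in $A$ fair on the trajectories where the actions in $B$ eventually stop. The model covers strong and strong-cyclic planning, Dual FOND planning (Geffner and Geffner 2018), and qualitative numerical planning (Srivastava et al. 2011). Their planner builds the state space, guesses a policy, and checks it. They conclude that plan existence is in NEXP, show that it is EXP-hard, and conjecture that it is EXP-complete.

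Settling this conjecture still leaves the cost of the assumptions unexplained. Ordinary FOND planning takes polynomial time in the size of the state space. The deterministic methods for games with $k$ conditions of a similar form pay a further factor of about $k!$ (Piterman and Pnueli 2006; Majumdar, Sağlam, and Thejaswini 2024). This factor is doubly exponential when the assumptions are described compactly, for example with one assumption for each value of a binary register.

In this work, we determine which assumptions are responsible for this cost. We define the *ladder number* $\ell\le k/2$ of a set of assumptions, and give a deterministic planner that runs in time
$$(k+1)^{2\ell+\log_2|S|}\,L^{O(1)},$$
where $S$ is the state space and $L$ is the size of the explicit problem. Conversely, we show that long ladders of any shape encode satisfiability. This classifies all non-empty *hereditary* classes of assumption sets, meaning those closed under renaming and deletion:

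| Input | Bounded ladders | Unbounded ladders |
|---|---|---|
| Flat (explicit) | in P † | NP-complete |
| Propositional, $n$ atoms, size $m$ | time $2^{O(n)}m^{O(1)}$ † | NP-hard already for $n=O(\log m)$ |
| Succinct (circuits) | EXP-complete | NEXP-complete |

The entries marked † use the recent polynomial-time algorithm for parity games (Comin 2026). The last row shows that both ends of the gap between EXP and NEXP are attained, and that no hereditary class lies in between.

We first review FOND⁺ planning and introduce ladders. We then bound the size of a tree associated with the assumptions, and use the tree to characterize and compute solutions. The hardness construction and the classification come next, followed by related work.

## FOND⁺ Planning

A FOND model consists of a finite set $S$ of states, an initial state $s_0$, goal states $S_G\subseteq S$, a finite set $Act$ of actions, and successor sets $F(a,s)\subseteq S$. An action $a$ is *applicable* in $s$ if $F(a,s)\neq\emptyset$. A *policy* $\pi$ is a partial map from non-goal states to actions. A *$\pi$-trajectory* is a sequence $s_0,s_1,\ldots$ with $s_{j+1}\in F(\pi(s_j),s_j)$. A state is *recurrent* in a trajectory if it occurs infinitely often.

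A FOND⁺ problem adds a set $C$ of *assumptions* $A_i/B_i$, $i=1,\ldots,k$. Here $A_i$ is a set of non-deterministic actions, and $B_i$ is a set of actions disjoint from $A_i$. Actions that occur in no assumption are called *neutral*. For $X\subseteq Act$, let
$$\mathrm{fair}(X)=\{a\in X:\ a\in A_i\text{ and }B_i\cap X=\emptyset\text{ for some }i\}.$$
These are the actions that behave fairly when $X$ is the set of actions done infinitely often. Clearly,
$$a\in Y\subseteq X\ \text{ and }\ a\in\mathrm{fair}(X)\quad\Longrightarrow\quad a\in\mathrm{fair}(Y).\tag{1}$$
The semantics of Rodriguez et al. (2021) can be written as follows.

**Definition 1 (Solutions).** An infinite $\pi$-trajectory with set $R$ of recurrent states is **fair** if every $s\in R$ with $\pi(s)\in\mathrm{fair}(\pi(R))$ is immediately followed infinitely often by each state in $F(\pi(s),s)$. A policy $\pi$ is a **solution** if it prescribes an applicable action in every non-goal state that it reaches, and no infinite $\pi$-trajectory is fair.

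We consider three ways of giving a problem.

- A **flat** problem lists its states, actions, transitions, and assumptions. We write $L$ for its size.
- A **propositional** problem has $n$ atoms, STRIPS actions with effects $\mathit{oneof}(E_1,\ldots,E_j)$, and a list of assumptions. This is the format of Rodriguez et al.
- A **succinct** problem uses $n$-bit strings as states, actions, and indices of assumptions. It gives $s_0$ and Boolean circuits that decide whether $s\in S_G$, whether $s'\in F(a,s)$, whether an index $i$ is in use, whether $a\in A_i$, and whether $a\in B_i$.

A propositional or succinct problem of size $m$ can be made flat in time $2^{O(n)}m^{O(1)}$.

**Definition 2 (Hereditary classes).** A **restriction** of $C$ is obtained by deleting some assumptions, deleting some actions from all the sets $A_i$ and $B_i$, and renaming the actions injectively. A class $\mathcal C$ of assumption sets is **hereditary** if it contains all restrictions of its members.

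*Plan existence for $\mathcal C$* asks whether a problem has a solution, given that its assumption set belongs to $\mathcal C$. The model and its neutral actions are unrestricted.

## Ladders

Two assumptions with incomparable sets $B$ present a choice. Each permits an action that disables the other, so an agent that keeps doing both actions can rely on neither. A ladder is a sequence of such choices in which the later ones do not disturb the earlier ones.

**Definition 3 (Ladders).** A **ladder** of length $d$ in $C$ has **rungs** $t=1,\ldots,d$. Rung $t$ consists of an assumption $A_t^e/B_t^e$ in $C$ and actions $a_t^e,c_t^e$ for each $e\in\{0,1\}$. For all $e,f\in\{0,1\}$ we require:

- **(L1)** $a_t^e\in A_t^e$ and $c_t^e\in B_t^{1-e}\setminus B_t^e$;
- **(L2)** if $r<t$, then $a_t^e\notin A_r^f\cup B_r^f$ and $c_t^e\notin B_r^f$.

The **ladder number** $\ell(C)$ is the largest length of a ladder in $C$. A class has **bounded ladders** if $\ell(C)$ is bounded over its members.

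The actions of a ladder need not be distinct. Its $2d$ assumptions are distinct, so $\ell(C)\le k/2$. Any subsequence of the rungs is again a ladder.

## Examples

The *scope* of $A/B$ is the set of non-neutral actions outside $B$. It can be read as the body of a loop within which $A$ is fair. Each class below is hereditary.

1. **The sets $B_i$ form a chain under inclusion.** No rung exists, so $\ell=0$. This includes strong, strong-cyclic, and Dual FOND planning.
2. **Any two scopes are nested or disjoint**, like the loops of a structured program. The two scopes of a first rung are incomparable by (L1), and both would contain the actions of a second rung by (L2). Hence $\ell\le1$.
3. **Each action is in the scope of at most $\Delta$ assumptions.** The action $a_d^0$ is in the scope of $2d-1$ assumptions of the ladder, so $\ell\le(\Delta+1)/2$.
4. **All sets $A_i$ and $B_i$ have at most one element.** Ladders are unbounded. Take $2d$ distinct actions $a_t^e=c_t^e$ with $A_t^e=\{a_t^e\}$ and $B_t^e=\{a_t^{1-e}\}$.
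5. **The scopes are intervals of some linear order.** Ladders are unbounded. In the previous example, use $B_t^e=\{a_r^{1-e}:r\le t\}$ and the order $a_1^0,\ldots,a_d^0,a_d^1,\ldots,a_1^1$.

Thus properly nested loops fall on the easy side of the classification, and overlapping loops fall on the hard side.

## Fairness Trees

By giving up some actions, an agent can make other actions fair. The following variant of the tree of Zielonka (1998) records the minimal ways of doing so.

**Definition 4 (Fairness tree).** Each node $v$ of the **fairness tree** $T$ carries a set $X_v$ of actions. The root carries $Act$. A node carrying $X$ has one child for each inclusion-maximal set $Y\subseteq X$ with $\mathrm{fair}(Y)\not\subseteq\mathrm{fair}(X)$.

We also call $Y$ a child of $X$. Distinct children are incomparable. Every child $Y$ of $X$ has a *witness* $(a,i)$ such that
$$a\in A_i\cap Y,\qquad a\notin\mathrm{fair}(X),\qquad Y=X\setminus B_i.\tag{2}$$
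Indeed, take $a\in\mathrm{fair}(Y)\setminus\mathrm{fair}(X)$ and an index $i$ with $a\in A_i$ and $B_i\cap Y=\emptyset$. Then $Y\subseteq X\setminus B_i$ and $a\in\mathrm{fair}(X\setminus B_i)$, so maximality gives $Y=X\setminus B_i$.

The children of $X$ are therefore the maximal sets among the $X\setminus B_i$ with $A_i\cap X\not\subseteq\mathrm{fair}(X)$, and they can be found in polynomial time. In (2), the set $B_i$ meets $X$. Hence the sets strictly decrease along a path, no witness index is repeated, and the height $h$ of $T$ is at most $k$.

The tree can have $k!$ leaves. The next theorem shows that it can be large only if there is a long ladder.

**Theorem 5.** *The fairness tree has at most $(k+1)^{2\ell+1}$ nodes, where $\ell=\ell(C)$.*

*Proof.* A node is determined by the sets $X_0,\ldots,X_z$ on its path from the root. For $p\le q$, let
$$I(p,q)=\{i:\ A_i\cap X_p\not\subseteq\mathrm{fair}(X_p)\ \text{ and }\ B_i\cap X_q=\emptyset\}.$$
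Call the stretch $[p,q]$ *linear* if the sets $B_i\cap X_p$, for $i\in I(p,q)$, form a chain. The stretch $[p,p]$ is linear because $I(p,p)=\emptyset$.

**A linear stretch is described by one index.** Let $[p,q]$ be linear with $p<q$. Consider any sequence of child steps from $X_p$ to $X_q$, and a step from $X$ to $Y$ in it with witness $(a,i)$. Since $a\in X\subseteq X_p$ and $a\notin\mathrm{fair}(X)$, (1) gives $a\notin\mathrm{fair}(X_p)$. Also, $B_i$ is disjoint from $Y\supseteq X_q$. Thus $i\in I(p,q)$.

This has two consequences. First, $X_q=X_p\setminus B_i$, where $i$ is a witness index of the stretch with $B_i\cap X_p$ largest. Second, there is only one sequence of child steps from $X_p$ to $X_q$. Two such sequences would split at some set $X$ into distinct children $X\setminus B_i$ and $X\setminus B_j$ with $i,j\in I(p,q)$, and these children would be comparable. So $X_p$ and one index determine the whole stretch.

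**A path splits into few linear stretches.** Put $p_0=0$. As long as possible, let $p_t$ be the least $q\le z$ with $q>p_{t-1}$ such that $[p_{t-1},q]$ is not linear. Suppose that this defines $p_1,\ldots,p_d$.

Write $W_t=X_{p_{t-1}}$. Choose two assumptions $A_t^0/B_t^0$ and $A_t^1/B_t^1$, with indices in $I(p_{t-1},p_t)$, such that $B_t^0\cap W_t$ and $B_t^1\cap W_t$ are incomparable. Then choose
$$a_t^e\in(A_t^e\cap W_t)\setminus\mathrm{fair}(W_t),\qquad c_t^e\in(B_t^{1-e}\setminus B_t^e)\cap W_t.$$
Condition (L1) holds. For $r<t$, the set $B_r^f$ is disjoint from $X_{p_r}\supseteq W_t$, so it contains neither $a_t^e$ nor $c_t^e$. For the same reason, $a_t^e\in A_r^f$ would imply $a_t^e\in\mathrm{fair}(W_t)$. Hence (L2) holds, and $d\le\ell$.

**Counting.** The path consists of the $d+1$ linear stretches $[p_0,p_1-1],\ldots,[p_{d-1},p_d-1],[p_d,z]$, separated by $d$ single steps. Describe each stretch by its index, or by $0$ if it has no steps. Describe each separating step by a witness index. Pad the resulting word with zeros to length $2\ell+1$. A zero in an even position marks the end, so the word determines the node. $\square$

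## Termination and Rankings

Solutions can be certified by labels that interleave numbers with a path of $T$, as in the known rankings for Rabin games.

A *label* is a sequence $\lambda=(x_0,v_1,x_1,\ldots,v_d,x_d)$, where the $x_j$ are natural numbers and $v_0,v_1,\ldots,v_d$ is a path in $T$ from the root $v_0$. Its *node* is $v_d$, and its *stem* is the sequence without the last entry $x_d$. We fix a linear order on the nodes and order labels lexicographically, with proper prefixes first. A special label $\bot$ lies below all others.

The labels that begin with a given stem form an interval of this order. Write $\mu\trianglelefteq\lambda$ if $\mu<\lambda$ or $\mu$ begins with the stem of $\lambda$. By the interval property,
$$\mu'\le\mu\ \text{ and }\ \mu\trianglelefteq\lambda\quad\Longrightarrow\quad\mu'\trianglelefteq\lambda.\tag{3}$$

**Definition 6 (Rankings).** Let $\rho$ be a partial labeling of the states that gives $\bot$ exactly to the goal states. Let $s$ be a labeled non-goal state whose label has node $v$. An action $a\in X_v$ **justifies** $s$ if it is applicable in $s$, all states in $F(a,s)$ are labeled, and one of the following holds:

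- **(R1)** $\rho(s')<\rho(s)$ for all $s'\in F(a,s)$;
- **(R2)** $a\in\mathrm{fair}(X_v)$, $\rho(s')\trianglelefteq\rho(s)$ for all $s'\in F(a,s)$, and $\rho(s')<\rho(s)$ for some $s'\in F(a,s)$.

The labeling is a **ranking** if $s_0$ is labeled and every labeled non-goal state is justified. A **policy of** a ranking selects a justifying action in each such state.

**Lemma 7.** *Let $\pi$ be a policy of a ranking $\rho$, and let $R$ be the set of recurrent states of an infinite $\pi$-trajectory. Let $s\in R$ have the least label in $R$, with node $v$. Then $s$ satisfies (R2), and the node of the label of every state in $R$ lies in the subtree of $v$.*

*Proof.* Since $s$ has a successor in $R$, (R1) fails and (R2) holds.

Let $\sigma$ be the stem of $\rho(s)$. Suppose that $u\in R$ has a label beginning with $\sigma$, and let $u'\in R$ be a successor of $u$. Both rules give $\rho(u')\trianglelefteq\rho(u)$. So either $\rho(u')$ begins with the stem of $\rho(u)$, which begins with $\sigma$, or $\rho(s)\le\rho(u')<\rho(u)$. In both cases $\rho(u')$ begins with $\sigma$. Every state in $R$ is reachable from $s$ within $R$, so all their labels begin with $\sigma$. $\square$

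Few labels are needed. Let $\nu=\lfloor\log_2|S|\rfloor$. Let $\Lambda$ be the set of labels with $1\le x_d\le|S|$ for which there are integers $\nu\ge e_0\ge\cdots\ge e_{d-1}\ge0$ such that, for each $j<d$,
$$x_j\text{ is an odd multiple of }2^{e_j}\quad\text{and}\quad|x_j-x_d|<2^{e_j}.$$
Since $e_j$ and $x_d$ determine $x_j$,
$$|\Lambda|\le|T|\,|S|\binom{\nu+h}{\nu}\le|T|\,|S|\,(k+1)^{\nu}.\tag{4}$$

**Theorem 8.** *Every policy of a ranking is a solution. Conversely, a solvable problem has a ranking with labels in $\Lambda\cup\{\bot\}$.*

*Proof.* **From rankings to solutions.** A policy $\pi$ of a ranking reaches only labeled states, so it never stops outside the goal. For an infinite $\pi$-trajectory, take $R$, $s$, and $v$ as in Lemma 7. Then $\pi(R)\subseteq X_v$ and $\pi(s)\in\mathrm{fair}(X_v)$, so $\pi(s)\in\mathrm{fair}(\pi(R))$ by (1). Some successor of $s$ has a smaller label and is therefore not recurrent. The trajectory is not fair.

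**From solutions to rankings.** Let $\pi$ be a solution, and let $U_0$ be the set of non-goal states that it reaches. Successors below are taken under $\pi$. We process pairs $(U,v)$ with $\pi(U)\subseteq X_v$, starting with $U_0$ and the root. The set $U$ is split into a sequence of *layers*. While the set $W$ of its unassigned states is non-empty, the next layer is chosen as follows.

- *Case 1.* Some $s\in W$ has no successor in $W$, or has $\pi(s)\in\mathrm{fair}(X_v)$ and a successor outside $W$. The next layer is $\{s\}$, and it is not processed further.
- *Case 2.* Otherwise, the next layer is a bottom strongly connected component $K$ of the policy graph induced on $W$. It is processed recursively with a child $w$ of $v$ such that $\pi(K)\subseteq X_w$.

Such a child exists. In Case 2, every state of $K$ has a successor in $W$, and hence in $K$. So some $\pi$-trajectory has recurrent set $K$ and takes every transition inside $K$ infinitely often. This trajectory is not fair. Thus some $s\in K$ has $\pi(s)\in\mathrm{fair}(\pi(K))$ and a successor outside $K$. This successor is outside $W$, because $K$ is a bottom component. Since Case 1 does not apply, $\pi(s)\notin\mathrm{fair}(X_v)$. Therefore $\mathrm{fair}(\pi(K))\not\subseteq\mathrm{fair}(X_v)$, and some child contains $\pi(K)$. The recursion ends because $T$ is finite.

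List the layers in order, recursively, and number the states $1,\ldots,|U_0|$ accordingly. Every layer is then an interval of numbers. *Name* it by its element that is divisible by the highest power of two. This element is unique, since a multiple of $2^{e+1}$ lies between any two odd multiples of $2^e$.

A state $s$ lies in nested Case 2 layers $K_0\supseteq\cdots\supseteq K_{d-1}$, processed with nodes $v_1,\ldots,v_d$, and finally in the Case 1 layer $K_d=\{s\}$. Put $\rho(s)=(x_0,v_1,\ldots,v_d,x_d)$, where $x_j$ is the name of $K_j$. If $x_j$ is an odd multiple of $2^{e_j}$, then $K_j$ contains $x_d$ but neither of $x_j\pm2^{e_j}$. The exponents do not increase, because the layers are nested. Hence $\rho(s)\in\Lambda$. The labels are ordered like the state numbers, because disjoint intervals are ordered like their names.

For every processed set $U$, each successor of a state of $U$ lies in $U$ or has a smaller label than all states of $U$. This holds for $U_0$, whose other successors are goals. It passes from $U$ to a Case 2 layer $K$, since a successor outside $K$ lies in an earlier layer of $U$ or outside $U$.

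Finally, let $\{s\}$ be a Case 1 layer of $(U,v)$. The successors of $s$ outside the current set $W$ have smaller labels than $s$. Those inside $W\subseteq U$ have labels that begin with the stem of $\rho(s)$. So $\pi(s)$ justifies $s$ by (R1) or (R2). $\square$

## Two Deterministic FOND⁺ Planners

Both planners below are correct on all inputs, and neither needs to know the ladder number. The first one searches for a ranking by raising labels.

**Theorem 9.** *For a flat problem with $k$ assumptions and ladder number $\ell$, one can compute a solution, or determine that none exists, in deterministic time $(k+1)^{2\ell+\log_2|S|}\,L^{O(1)}$.*

*Proof.* Build $T$, and list $\Lambda$ in order. Give $\bot$ to the goal states and the least label in $\Lambda$ to all others. While some labeled non-goal state is not justified, move it to the next label in $\Lambda$, or remove its label if there is none. We regard a missing label as $\infty$. There are at most $|S||\Lambda|$ steps, each taking time polynomial in $L$. Theorem 5 and (4) give the time bound.

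If $s_0$ is labeled at the end, the labeling is a ranking and yields a solution. Conversely, suppose that the problem is solvable, and take a ranking $\rho^*$ from Theorem 8. The current labeling $\rho$ always satisfies $\rho\le\rho^*$. Indeed, if $\rho\le\rho^*$ and $\rho(s)=\rho^*(s)\ne\infty$, then by (3) the action that justifies $s$ under $\rho^*$ also justifies it under $\rho$. So this label is not raised, and $s_0$ remains labeled. $\square$

The second planner removes the term $\log_2|S|$ from the exponent by calling a parity game solver. In a *parity game*, an agent and an environment move a token along the edges of a finite graph. Each edge has a priority, and the agent wins if the least priority seen infinitely often is even. The winner has a positional winning strategy (Emerson and Jutla 1991).

**Theorem 10.** *From a flat problem one can build, in time $(k+1)^{O(\ell)}L^{O(1)}$, a parity game that the agent wins iff the problem is solvable. A positional winning strategy yields a solution within the same time bound.*

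*Proof.* The agent's positions are the pairs $(s,v)$ of a state and a node, and the game starts at $s_0$ and the root. The environment's positions are the tuples $(s,w,a,s^*)$, where $s$ is not a goal, $w$ is a node, $a\in X_w$, and $s^*\in F(a,s)$. The moves are as follows.

- Each $(s,v)$ has a loop, with priority $0$ if $s$ is a goal and $1$ otherwise.
- From $(s,v)$ the agent may move to any $(s,w,a,s^*)$. The priority is $2h+1$ if $w$ is in the subtree of $v$. Otherwise it is $2j+1$, where $j$ is the depth of the deepest common ancestor of $v$ and $w$.
- From $(s,w,a,s^*)$ the environment may move to any $(s',w)$ with $s'\in F(a,s)$. The priority is twice the depth of $w$ if $a\in\mathrm{fair}(X_w)$ and $s'\neq s^*$. Otherwise it is $2h+1$.

Theorem 5 gives the size bound.

**Forward implication.** Let $\rho$ be a ranking with policy $\pi$. In state $s$, the agent selects the node of $\rho(s)$, the action $\pi(s)$, and a successor $s^*$ with a smaller label. A play that avoids the goal follows an infinite $\pi$-trajectory. Take $s$ and $v$ as in Lemma 7, and let $d$ be the depth of $v$. Eventually all nodes lie in the subtree of $v$, so all priorities are at least $2d$. The successor $s^*$ selected in $s$ is not recurrent, so priority $2d$ occurs infinitely often. The agent wins.

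**Backward implication.** Let $G$ be the graph reachable under a positional winning strategy. For a position $u$ of $G$ and $0\le j\le h$, let $m_j(u)$ be the largest number of moves of priority $2j+1$ on a path of $G$ from $u$ that has no smaller priority. No cycle of $G$ has an odd least priority, so these numbers are finite and computable in time polynomial in $|G|$. For a move from $u$ to $u'$ with priority $p$,
$$m_j(u')\le m_j(u)\ \text{ if }2j+1\le p,\qquad m_j(u')<m_j(u)\ \text{ if }2j+1=p.\tag{5}$$

Let $u$ be an environment position whose node $w$ has root path $w_0,\ldots,w_d$. Define $\lambda(u)=(x_0,w_1,\ldots,w_d,x_d)$ by
$$x_j=(m_0(u),\ldots,m_j(u),0,\ldots,0)\ \text{ for }j<d,\qquad x_d=(m_0(u),\ldots,m_h(u)).$$
These vectors are read as $(h+1)$-digit numbers in one sufficiently large base.

Let $u'$ be an environment position two moves after $u$ in $G$, with node $w'$ and label entries $x'_i$. We claim that $\lambda(u')\trianglelefteq\lambda(u)$, and that $\lambda(u')<\lambda(u)$ if the first move has priority $2h+1$.

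Let $j$ be the depth of the deepest common ancestor of $w$ and $w'$. Both moves have priority at least $2j$, so $m_i(u')\le m_i(u)$ for $i<j$. If one of these inequalities is strict, then $\lambda(u')<\lambda(u)$. Otherwise the labels agree on everything before the entry $x_j$, and there are two cases.

- If $j<d$, the first move has priority above $2j+1$ and the second has priority $2j+1$. By (5), $m_j(u')<m_j(u)$, so $x'_j<x_j$.
- If $j=d$, then $\lambda(u')$ begins with the stem of $\lambda(u)$, and the second move has priority $2h+1$. If the first one does too, (5) gives $x'_d\le(m_0(u'),\ldots,m_h(u'))<x_d$.

This proves the claim. Now give $\bot$ to the goal states, and let $\rho(s)$ be the least $\lambda(u)$ over the environment positions $u$ of $G$ with state $s$. The strategy never takes a loop of priority $1$, so every state occurring in $G$ is labeled. If the minimum is attained at $(s,w,a,s^*)$, the claim and (3) show that $a$ justifies $s$. It does so by (R2) if $a\in\mathrm{fair}(X_w)$, with $s^*$ as the smaller successor, and by (R1) otherwise. Thus $\rho$ is a ranking, and Theorem 8 applies. $\square$

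The game can be solved with the following result, which rests on a search procedure due to OpenAI (see also Fearnley 2026). It is stated for vertex priorities, to which edge priorities reduce by subdividing edges. Since it comes from a recent preprint, we mark every use of it.

**Theorem 11 (Comin 2026, Theorem 1).** *The winning regions and positional winning strategies of a parity game can be computed in deterministic polynomial time.*

Any polynomial bound for our problem implies one for parity games, even when $\ell=0$. Given a game, let neutral actions make its moves, and let the agent execute an action $a_p$ whenever priority $p$ is seen. For even $p$, give $a_p$ the goal as an extra outcome and assume $\{a_p\}/\{a_q:q<p,\ q\text{ odd}\}$. The sets $B$ form a chain, and an infinite trajectory is unfair exactly when its least recurring priority is even.

## Ladders and Satisfiability

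We turn to hardness. Definition 3 leaves many memberships open. For instance, an action of an early rung may belong to the sets of any later rung. The next construction works however these memberships are chosen.

**Theorem 12.** *Let $C$ consist of the $2d$ assumptions of a ladder, and let $\varphi$ be a non-empty CNF formula over variables $1,\ldots,d$. From the ladder and $\varphi$, one can build in polynomial time a flat problem with assumptions $C$ that is solvable iff $\varphi$ is satisfiable.*

*Proof.* Write $(t,e)$ for the literal saying that variable $t$ has value $e$. The model has an initial state $s_0$, a goal state $g$, a state for each clause and each literal, and a *tail* for each literal.

- In $s_0$, a single neutral action leads to any clause state.
- In a clause state, each literal of the clause has a deterministic neutral action that leads to its state.
- In the state $(t,e)$, the only action is $a_t^e$. It leads to $g$ or to the start of the tail of $(t,e)$.
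- The tail executes $c_t^e$, then $c_r^0$ and $c_r^1$ for $r=t+1,\ldots,d$, and returns to $s_0$. Each of these actions is executed in a state of its own and has two outcomes. From both outcomes, a deterministic neutral action leads to the next step.

**From assignments to solutions.** Given a satisfying assignment, select a true literal in each clause. On an infinite trajectory, let $(t,e)$ be the recurrent literal state with the least $t$. The state $(t,1-e)$ is never reached. So the recurring non-neutral actions are $a_t^e$, $c_t^e$, and actions of later rungs. None of them is in $B_t^e$, by the disjointness of $A_t^e$ and $B_t^e$, by (L1), and by (L2), respectively. Thus $a_t^e$ must behave fairly, but its outcome $g$ never occurs. The trajectory is not fair, and the policy is a solution.

**From solutions to assignments.** A solution selects a literal in every clause. Suppose that it selects both $(t,0)$ and $(t,1)$. Take a trajectory that alternates between the two clauses involved, avoids $g$, and takes both outcomes of each action in the two tails infinitely often. Fairness can fail only in the states $(t,0)$ and $(t,1)$.

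If $a_t^e\in A_r^f$, then $r\ge t$ by (L2). The action $c_r^{1-f}\in B_r^f$ then occurs in one of the two tails. So neither $a_t^0$ nor $a_t^1$ is required to behave fairly, and the trajectory is fair. This is a contradiction. The selected literals are therefore consistent, and they satisfy $\varphi$. $\square$

For a reduction to a class $\mathcal C$, we must also produce long ladders in $\mathcal C$ efficiently, although $\mathcal C$ is not assumed to be decidable. Ramsey's theorem provides them.

**Definition 13 (Uniform ladders).** The **type** of two rungs $r<t$ records which of their eight named actions are equal, and which of these actions belong to each of their eight sets. A ladder is **uniform** if distinct rungs share no named action and all pairs of rungs have the same type. A **seed** is the type of a uniform ladder of length three.

There are finitely many seeds. In a uniform ladder of length three, the pairs $(1,2)$ and $(2,3)$ have the same type, so all rungs look alike internally.

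For a seed $\theta$ and $d\ge1$, let $C_d^\theta$ consist of $d$ copies of this rung on disjoint actions. Its sets contain only named actions, and the memberships between different rungs are those prescribed by $\theta$. Conditions (L1) and (L2), and the disjointness of each $A$ from its $B$, involve at most two rungs at a time. Hence $C_d^\theta$ is a set of assumptions that forms a ladder of length $d$. Keeping any $q$ of its rungs, with their actions, leaves a copy of $C_q^\theta$.

**Theorem 14.** *A hereditary class has unbounded ladders iff, for some seed $\theta$, it contains $C_d^\theta$ for every $d$.*

*Proof.* The backward implication is immediate. For the forward one, fix $d\ge3$ and color the pairs of rungs of a long ladder by their types. By Ramsey's theorem, a sufficiently long ladder has $d$ rungs whose pairs all have one type. Renumber these rungs $1,\ldots,d$.

They share no named action. For $r<t$, the action $c_r^f$ lies in $B_r^{1-f}$, so by (L2) it differs from all actions of rung $t$. The action $a_r^f$ lies in $A_r^f$, so it differs from $a_t^e$. Finally, an equality $a_r^f=c_t^e$ would hold for all pairs $r<t$. It would give $c_2^e=a_1^f=c_3^e$, which has just been excluded.

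Deleting all other assumptions and actions therefore leaves a copy of $C_d^\theta$ for some seed $\theta$. One seed occurs for infinitely many $d$, and by heredity it serves for all $d$. $\square$

## Complexity

We can now state the main result.

**Theorem 15 (Dichotomy).** *Let $\mathcal C$ be a non-empty hereditary class of assumption sets.*

*If $\mathcal C$ has bounded ladders, then plan existence for $\mathcal C$ is:*

1. *EXP-complete for succinct problems;*
2. *decidable in time $L^{O(\log L)}$ for flat problems and, using Theorem 11, in polynomial time;*
3. *decidable, using Theorem 11, in time $2^{O(n)}m^{O(1)}$ for propositional problems of size $m$ with $n$ atoms.*

*If $\mathcal C$ has unbounded ladders, then plan existence for $\mathcal C$ is:*

4. *NEXP-complete for succinct problems;*
5. *NP-complete for flat problems;*
6. *NP-hard for propositional problems with $n=O(\log m)$ atoms, so the bound in item 3 fails unless P = NP.*

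*Hardness is under polynomial-time many-one reductions.*

*Proof.* **Inclusion.** A succinct problem of size $m$ has $|S|\le2^n$ and $k\le2^n$. Theorem 9 solves it in time
$$2^{O(n(\ell+n))}\,m^{O(1)},\tag{6}$$
which gives the upper bound in item 1. Items 2 and 3 follow from Theorems 9–11.

For every $C$, a ranking with labels in $\Lambda\cup\{\bot\}$ has size polynomial in $L$. It can be checked in polynomial time without building all of $T$. Hence flat plan existence is in NP, as also follows from Rodriguez et al. (2021), and succinct plan existence is in NEXP.

**Hardness in item 1.** The class contains the empty set of assumptions. Take as states the configurations of an alternating polynomial-space machine. Let existential choices be actions, universal choices be outcomes, and accepting configurations be goals. A solution exists iff the machine accepts. Alternating polynomial space equals EXP (Chandra, Kozen, and Stockmeyer 1981).

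**Hardness in item 5.** Fix a seed $\theta$ from Theorem 14. It is a finite object that depends only on $\mathcal C$. Given a 3-CNF formula with $d$ variables, build $C_d^\theta\in\mathcal C$ and apply Theorem 12.

**Hardness in item 4.** In Succinct 3-SAT, clauses and variables have $b$-bit numbers, and a circuit maps each clause number to its three literals. This problem is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994).

Apply the previous reduction with $d=2^b$, without writing out the result. Every state, action, and assumption has a name of $O(b)$ bits. For instance, a tail state is named by its literal, its position in the tail, and a constant-size tag. Transitions can be decided in polynomial time from these names and the given circuit. Whether an action of rung $t$ belongs to a set of rung $r$ depends only on $\theta$, on their roles in their rungs, and on whether $r<t$, $r=t$, or $r>t$. So all the required circuits can be built in polynomial time. Unused strings denote unreachable states, inapplicable neutral actions, or unused indices.

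**Hardness in item 6.** We encode the flat problem from item 5 while keeping each non-neutral action as a single STRIPS action. Use three registers: $pc$ holds a flat state, $call$ holds a non-neutral action or *none*, and $res$ holds $0$, $1$, or *none*. Store them in binary, with two complementary atoms per bit. Initially $pc=s_0$ and the other registers hold *none*. The goal is $pc=g$.

- A non-neutral action $a$ has precondition $call=a$. Its outcome $j\in\{0,1\}$ sets $call$ to *none* and $res$ to $j$.
- Suppose that the flat state $u$ executes a non-neutral action $a$, with outcomes $u_0$ and $u_1$. One neutral action sets $call$ to $a$ when $pc=u$ and both other registers hold *none*. For each $j$, another sets $pc$ to $u_j$ and $res$ to *none* when $pc=u$ and $res=j$.
- Each neutral action in a flat state $u$ becomes a neutral action with precondition $pc=u$ whose outcomes set $pc$.

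The added steps are forced and deterministic, and the state in which a non-neutral action is executed determines $u$. Policies and fair trajectories thus correspond to those of the flat problem. The number of atoms is logarithmic in the size of the encoding. $\square$

The bound (6) does not need a constant ladder number, which gives a further consequence.

**Corollary 16.** *For each polynomial $p$ with non-negative coefficients, plan existence is EXP-complete for succinct problems of size $m$ with $\ell(C)\le p(m)$. It is also EXP-complete for propositional problems with arbitrary assumptions.*

*Proof.* The first claim follows from (6) and the hardness in item 1. For a propositional problem of size $m$, we have $2\ell\le k\le m$ and $\log_2|S|\le m$, so Theorem 9 runs in exponential time. Hardness was shown by Rodriguez et al. (2021). $\square$

The criterion of the dichotomy can be tested when the class has a finite description.

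**Corollary 17.** *Given a finite list of assumption sets, let $\mathcal C$ consist of the sets that have none of them as a restriction. It is decidable whether $\mathcal C$ has bounded ladders.*

*Proof.* Let $q\ge1$ bound the total number of assumptions and actions in each listed set. If a listed set is a restriction of $C_d^\theta$, it comes from at most $q$ rungs, and so it is a restriction of $C_q^\theta$. By Theorem 14, ladders are unbounded iff $C_q^\theta\in\mathcal C$ for one of the finitely many seeds. This can be checked exhaustively. $\square$

Finally, the exponent in Theorem 10 must depend on $\ell$ unless FPT = W[1].

**Theorem 18.** *Flat plan existence is W[1]-hard when parameterized by an upper bound on the ladder number.*

*Proof.* We reduce from the problem of finding a clique with $q\ge2$ vertices, which is W[1]-hard (Downey and Fellows 1995). For each $t\le q$ and each vertex $u$, introduce an action $a_{t,u}$ and the assumption $\{a_{t,u}\}/\{a_{t,w}:w\ne u\}$. Call $t$ their *group*. If a rung uses an assumption of group $t$, then by (L2) no later rung uses one. Hence $\ell\le q$.

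In $s_0$, a neutral action leads to any pair $r<t$ of groups. There the agent selects an ordered pair $(u,w)$ of adjacent vertices, by a neutral action with outcomes $(r,u)$ and $(t,w)$. In a state $(t,u)$, the only action is $a_{t,u}$, and it leads to the goal or to $s_0$.

A clique gives a policy that uses one action from each group. Each of these actions must behave fairly whenever it recurs, so the policy is a solution. Conversely, if a policy reaches $(t,u)$ and $(t,w)$ with $u\ne w$, alternating between them gives a fair infinite trajectory. So a solution assigns one vertex to each group, and these vertices form a clique. $\square$

## Related Work

The results draw on three lines of work: planning under fairness, algorithms for Rabin games, and hardness results for these games.

The closest work is that of Rodriguez et al. (2021, 2022), to whom the model and the earlier bounds are due. Shi, Dong, and Liu (2025) solve FOND⁺ problems by generating and testing strong-cyclic policies. Bonet and Geffner (2020) prove that qualitative numerical planning is EXP-complete, using a stack of variables that resembles a path in the fairness tree. Aminof, De Giacomo, and Rubin (2020) treat state-action fairness through Rabin games. Rodriguez et al. also ask whether Büchi or GR(1) encodings can handle conditional fairness. By Theorem 15, a hereditary class with unbounded ladders admits no polynomial-time translation of its flat problems into such explicit games, unless P = NP.

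Our planners adapt known techniques. The rankings follow Klarlund and Kozen (1991), Piterman and Pnueli (2006), and especially the colourful trees of Majumdar, Sağlam, and Thejaswini (2024). Hausmann, Jurdziński, and Piterman (2026) combine such rankings with Zielonka trees. The naming of layers is a form of the tree coding of Jurdziński and Lazić (2017), and the numbers $m_j$ form a progress measure (Jurdziński 2000). Turning a Zielonka tree into a parity condition is standard (Casares, Colcombet, and Fijalkow 2021). The preferred successor $s^*$ plays the role of the gadget of Chatterjee, Jurdziński, and Henzinger (2003). Banerjee et al. (2023) solve Rabin games under transition fairness with a factorial dependence on $k$. A factorial dependence is enough for the propositional half of Corollary 16, but not for the dichotomy, which needs Theorem 5.

The loop through clauses and literals goes back to the NP-hardness of Rabin games (Emerson and Jutla 1988). Chatterjee, Henzinger, and Piterman (2007) prove hardness for a disjunction of two parity conditions, which corresponds to our fifth example. Casares et al. (2024) give reductions for general Rabin conditions that are aimed at the factorial dependence. These results concern particular families of conditions. To our knowledge, the ladder number, its bound on the size of the tree, and the classification of all hereditary classes are new.

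## Summary

We have classified FOND⁺ plan existence for every non-empty hereditary class of fairness assumptions. With bounded ladders, the succinct problem is EXP-complete and the flat problem reduces in polynomial time to parity games. With unbounded ladders, these problems are NEXP-complete and NP-complete, and the class contains one of finitely many uniform families of ladders. The running time of our planners is controlled by the ladder number on every input. We have not implemented them, and the dichotomy does not cover classes that are not hereditary.

## References

Aminof, B.; De Giacomo, G.; and Rubin, S. 2020. Stochastic Fairness and Language-Theoretic Fairness in Planning in Nondeterministic Domains. In *Proc. ICAPS*, 20–28.

Banerjee, T.; Majumdar, R.; Mallik, K.; Schmuck, A.-K.; and Soudjani, S. 2023. Fast Symbolic Algorithms for Omega-Regular Games under Strong Transition Fairness. *TheoretiCS* 2. arXiv:2202.07480.

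Bonet, B.; and Geffner, H. 2020. Qualitative Numeric Planning: Reductions and Complexity. *JAIR* 69: 923–961.

Casares, A.; Colcombet, T.; and Fijalkow, N. 2021. Optimal Transformations of Games and Automata Using Muller Conditions. In *Proc. ICALP*.

Casares, A.; Pilipczuk, M.; Pilipczuk, M.; Souza, U. S.; and Thejaswini, K. S. 2024. Simple and Tight Complexity Lower Bounds for Solving Rabin Games. In *Proc. SOSA*. arXiv:2310.20433.

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *JACM* 28(1): 114–133.

Chatterjee, K.; Henzinger, T. A.; and Piterman, N. 2007. Generalized Parity Games. In *Proc. FoSSaCS*.

Chatterjee, K.; Jurdziński, M.; and Henzinger, T. A. 2003. Simple Stochastic Parity Games. In *Proc. CSL*.

Cimatti, A.; Pistore, M.; Roveri, M.; and Traverso, P. 2003. Weak, Strong, and Strong Cyclic Planning via Symbolic Model Checking. *Artificial Intelligence* 147: 35–84.

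Comin, C. 2026. Explicit Strongly Polynomial Bounds for Mean-Payoff and Parity Games. arXiv:2612.09645.

Downey, R. G.; and Fellows, M. R. 1995. Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]. *Theoretical Computer Science* 141: 109–131.

Emerson, E. A.; and Jutla, C. S. 1988. The Complexity of Tree Automata and Logics of Programs. In *Proc. FOCS*.

Emerson, E. A.; and Jutla, C. S. 1991. Tree Automata, Mu-Calculus and Determinacy. In *Proc. FOCS*.

Fearnley, J. 2026. How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time. arXiv:2612.02217.

Geffner, T.; and Geffner, H. 2018. Compact Policies for Fully Observable Non-Deterministic Planning as SAT. In *Proc. ICAPS*, 88–96.

Hausmann, D.; Jurdziński, M.; and Piterman, N. 2026. Solving Streett and Emerson-Lei Games with Universal Trees. arXiv:2608.16500.

Jurdziński, M. 2000. Small Progress Measures for Solving Parity Games. In *Proc. STACS*.

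Jurdziński, M.; and Lazić, R. 2017. Succinct Progress Measures for Solving Parity Games. In *Proc. LICS*.

Klarlund, N.; and Kozen, D. 1991. Rabin Measures and Their Applications to Fairness and Automata Theory. In *Proc. LICS*.

Majumdar, R.; Sağlam, I.; and Thejaswini, K. S. 2024. Rabin Games and Colourful Universal Trees. In *Proc. TACAS*. arXiv:2401.07548.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H.; and Yannakakis, M. 1986. A Note on Succinct Representations of Graphs. *Information and Control* 71(3): 181–185.

Piterman, N.; and Pnueli, A. 2006. Faster Solutions of Rabin and Streett Games. In *Proc. LICS*.

Rodriguez, I. D.; Bonet, B.; Sardiña, S.; and Geffner, H. 2021. Flexible FOND Planning with Explicit Fairness Assumptions. In *Proc. ICAPS*. Long version: arXiv:2103.08391.

Rodriguez, I. D.; Bonet, B.; Sardiña, S.; and Geffner, H. 2022. FOND Planning with Explicit Fairness Assumptions. *JAIR* 74: 887–916.

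Shi, Z.; Dong, H.; and Liu, Y. 2025. Solving QNP and FOND⁺ with Generating, Testing and Forbidding. In *Proc. IJCAI*.

Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative Numeric Planning. In *Proc. AAAI*.

Zielonka, W. 1998. Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees. *Theoretical Computer Science* 200: 135–183.
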